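\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{counterexample}{Counterexample}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A note on sign fairness and the Diversity Owen value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \baselineskip 17pt

\begin{abstract}
He, Shan and Sun (2025) characterize the Diversity Owen value with a fairness axiom that equates the payoff changes of two members of a community. We equate only the signs of these changes, and we merge two of the other axioms into a weaker one. For fixed communities and quotas, the resulting four axioms characterize the value if and only if every community either is a singleton, or has at least three members and a quota below its size. Unless all communities are singletons, admitting any further pair of signs destroys uniqueness. For variable player sets, with the null player out axiom of B\'eal et al.\ (Int J Game Theory 54, 2025), sign fairness suffices without any restriction on the communities. If in that setting fairness between communities is also reduced to a sign condition, one obtains exactly the weighted Diversity Owen values whose weights depend only on the quotas.
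\bigskip

\noindent {\bf Keywords}: Diversity Owen value; Sign fairness; Axiomatization

\medskip
\noindent {\bf AMS (2000) subject classification:} 91A12

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction, definitions and notation}

\cite{beal1} propose the Diversity Owen value for games in which a coalition must include enough members of every community. \cite{beal2} and \cite{he} axiomatize it by requiring certain payoff changes to be equal. This note determines when it is enough to know the directions of these changes. We keep the notation of those papers and recall what is needed.

Players are drawn from an infinite universe. A TU-game on a finite set $N$ is a map $v:2^N\to\R$ with $v(\emptyset)=0$. It has a unique expansion $v=\sum_{\emptyset\ne T\subseteq N}\Delta_T(v)u_T$, where $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise; the coefficients are the Harsanyi dividends. We omit braces around singletons. Player $i$ is {\em null} in $v$ if $v(S\cup i)=v(S)$ for all $S$, or equivalently if $\Delta_T(v)=0$ whenever $i\in T$. Players $i,j$ are {\em symmetric} in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, or equivalently if $\Delta_{S\cup i}(v)=\Delta_{S\cup j}(v)$ for all such $S$.

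A {\em structure} $(N,\B,d)$ consists of a partition $\B$ of $N$ into communities $B_k$, indexed by $k\in M=\{1,\dots,m\}$, and of quotas $d_k\in\{1,\dots,|B_k|\}$. Adding a game $v$ on $N$ gives a {\em TU-game with diversity constraints} $(N,v,\B,d)$. We write $GD$ for the class of all these games and $GD(N,\B,d)$ for those with a given structure. A {\em value} $f$ assigns to each game a payoff vector in $\R^N$. When the structure is clear, we write $f(v)$ for this vector and put $F_k(v)=\sum_{i\in B_k}f_i(v)$.

The set of {\em diverse coalitions} is $D=\{S\subseteq N: |S\cap B_k|\ge d_k\text{ for all }k\in M\}$. The game $v^d$ equals $v$ on $D$ and zero elsewhere, and $v$ is {\em diverse} if $v=v^d$. Since $D$ is closed under taking supersets, the diverse games form the linear space $V$ with basis $\{u_T:T\in D\}$. For $i\in B_k$, let
\[
\Phi_i(v)=\sum_{T\in D:\ i\in T}\frac{\Delta_T(v^d)}{|T\cap B_k|}.
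\]
The {\bf Diversity Owen value} is the Owen value \citep{owen} of $(N,v^d,\B)$. Every diverse coalition meets all communities, so the dividend formula for the Owen value gives $DOw=\Phi/m$. More generally, a {\em weight vector} is a $\lambda\in\R^M$ with nonnegative entries summing to one, and the corresponding {\bf weighted Diversity Owen value} is
\[
DOw^\lambda_i(v)=\lambda_k\Phi_i(v)\qquad (i\in B_k).
\]
Two members of a community who are symmetric in $v$ are also symmetric in $v^d$. We use the following facts without comment: $\Phi$ is linear, $\sum_{i\in B_k}\Phi_i(v)=v(N)$, $\Phi_i(v)=0$ if $i$ is null in $v^d$, and $\Phi_i(v)=\Phi_j(v)$ if $i,j\in B_k$ are symmetric in $v$.

The axioms of \cite{beal2} and \cite{he} that concern us are the following. Each is imposed on all games $v,w$ of the domain that share a structure.

{\bf Efficiency (E).} $\sum_{i\in N}f_i(v)=v(N)$.

{\bf Fairness within Component (FwC).} If $i,j\in B_k$ are symmetric in $v$, then $f_i(v+w)-f_i(w)=f_j(v+w)-f_j(w)$.

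{\bf Fairness through Diversity (FD).} $F_p(v+w)-F_p(w)=F_q(v+w)-F_q(w)$ for all $p,q\in M$.

{\bf Independence from Non-Diverse Coalitions (INDC).} If $v^d=w^d$, then $f(v)=f(w)$.

{\bf Null Player for Diverse Games (ND).} If $v$ is diverse and $i$ is null in $v$, then $f_i(v)=0$.

{\bf Null Player Out for Preserving-Diversity Games (NPOPD).} If $v$ is diverse, $i\in B_k$ is null in $v$ and $|B_k|>d_k$, then removing $i$ from the game and from $B_k$, with $d$ unchanged, leaves all other payoffs unchanged.

\begin{theorem}\label{thm1}
\textup{\citep[Theorem 3]{he}} A value on $GD$ satisfies {\bf E}, {\bf FwC}, {\bf FD}, {\bf INDC} and {\bf ND} if and only if it is $DOw$.
\end{theorem}

\begin{theorem}\label{thm2}
\textup{(\citealp[Proposition 2]{beal2}; proof corrected by \citealp{he})} A value on $GD$ satisfies {\bf E}, {\bf FwC}, {\bf FD}, {\bf INDC} and {\bf NPOPD} if and only if it is $DOw$.
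\end{theorem}

We work with the weaker axioms below, where $\sgn$ takes the values $-1,0,1$.

{\bf Sign Fairness within Component (SFwC).} If $i,j\in B_k$ are symmetric in $v$, then
\[
\sgn\big(f_i(v+w)-f_i(w)\big)=\sgn\big(f_j(v+w)-f_j(w)\big).
\]

{\bf Weak Fairness through Diversity (FD$^-$).} $\big(F_p(v+w)-F_p(w)\big)\big(F_q(v+w)-F_q(w)\big)\ge0$ for all $p,q\in M$.

{\bf Null Player in the Restricted Game (NR).} If $i$ is null in $v^d$, then $f_i(v)=0$.

Clearly {\bf FwC} implies {\bf SFwC}, {\bf FD} implies {\bf FD$^-$}, and {\bf INDC} together with {\bf ND} implies {\bf NR}.

Fairness is due to \cite{brink}, and the idea of keeping only its signs is due to \cite{cy}. For $m=1$, {\bf SFwC} is their weak differential marginality. They prove that this axiom, efficiency and the null player property characterize the Shapley value when there are more than two players. This is the case $m=d_1=1$, $|N|\ge3$ of Theorem \ref{thm3} below, and our proof does not use it. Higher quotas remove all small coalitions from the basis of $V$: if $d_k=|B_k|-1$, a nonzero diverse game has at most one null player in $B_k$. In other related work, \cite{casajus} restricts the sign axiom to mutually dependent players and, with efficiency and null player out, obtains the positively weighted Shapley values. \cite{hsz} characterize the Owen value using exact fairness for mutually dependent players.

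Call a community $B_k$ {\em regular} if
\[
|B_k|=1,\qquad\text{or}\qquad |B_k|\ge3\ \text{ and }\ d_k<|B_k|.
\]
In Section \ref{sec2} we strengthen Theorem \ref{thm1}. On a fixed structure, {\bf E}, {\bf SFwC}, {\bf FD} and {\bf NR} characterize $DOw$ exactly when all communities are regular (Theorem \ref{thm3}). We then examine whether {\bf SFwC} can be relaxed further (Theorem \ref{thm4}), and find the structures on which replacing {\bf FD} by {\bf FD$^-$} yields precisely the weighted values (Theorem \ref{thm5}). In Section \ref{sec3} we strengthen Theorem \ref{thm2} on all of $GD$ (Theorem \ref{thm6} and Corollary \ref{cor2}).

\section{On Theorem \ref{thm1}}\label{sec2}

The structure $(N,\B,d)$ is fixed in this section. We begin by separating the communities, and then show why irregular ones have to be excluded.

Consider a community $B=B_k$, and put $b=|B|$. Given $\varphi:\R\to\R$, a {\em $\varphi$-rule} for $B$ is a map $g:V\to\R^B$ such that, for all $v,w\in V$ and $i,j\in B$,
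\begin{enumerate}
\item[(R1)] $\sum_{h\in B}g_h(v)=\varphi(v(N))$;
\item[(R2)] $g_i(v)=0$ if $i$ is null in $v$;
\item[(R3)] $\sgn(g_i(v)-g_i(w))=\sgn(g_j(v)-g_j(w))$ if $i,j$ are symmetric in $v-w$.
\end{enumerate}
If $\varphi(t)=t$, we speak of a {\em unit rule}. When comparing $\Phi$ with a rule, we keep only its coordinates in $B$.

\begin{lemma}\label{lem1}
\textup{(i)} Let $f$ satisfy {\bf E}, {\bf FD$^-$} and {\bf NR}. There are nondecreasing $1$-Lipschitz functions $\varphi_k$ with $\varphi_k(0)=0$ and $\sum_k\varphi_k(t)=t$ such that $F_k(v)=\varphi_k(v(N))$ for all $v$. Under {\bf FD}, $\varphi_k(t)=t/m$. If $f$ satisfies {\bf SFwC}, then for each game $r$ with $r^d={\bf 0}$, the map $x\mapsto(f_i(r+x))_{i\in B_k}$ on $V$ is a $\varphi_k$-rule.

\textup{(ii)} Let $\varphi_k$, $k\in M$, be nondecreasing with $\sum_k\varphi_k(t)=t$, and let $g^k$ be a $\varphi_k$-rule for $B_k$. The value given by $f_i(v)=g^k_i(v^d)$ for $i\in B_k$ satisfies {\bf E}, {\bf SFwC}, {\bf FD$^-$}, {\bf INDC} and {\bf ND}. It satisfies {\bf FD} if $\varphi_k(t)=t/m$ for all $k$.
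\end{lemma}

\begin{proof}
(i) The numbers $F_k(v)-F_k(w)$ sum to $v(N)-w(N)$, and no two of them have opposite signs. So each lies between $0$ and $v(N)-w(N)$. Hence $F_k(v)$ is a nondecreasing $1$-Lipschitz function of $v(N)$. By {\bf NR}, $f({\bf 0})=0$, and so {\bf FD} with $w={\bf 0}$ makes all $\varphi_k$ equal. The last assertion holds because $(r+x)^d=x$ and $(r+x)(N)=x(N)$.

(ii) The map $v\mapsto v^d$ is linear and preserves $v(N)$ and symmetry within a community. The axioms therefore follow from (R1)--(R3).
\end{proof}

The value {\em induced} by a map $g:V\to\R^B$ pays $g_i(v^d)/m$ to $i\in B$ and $DOw_i(v)$ to $i\notin B$. By Lemma \ref{lem1}(ii), a unit rule $g\ne\Phi$ induces a value other than $DOw$ that satisfies {\bf E}, {\bf SFwC}, {\bf FD}, {\bf INDC} and {\bf ND}. There are two kinds of irregular community, and both have such a rule.

\begin{counterexample}\label{ce1}
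Let $d_k=b\ge2$. Take positive numbers $\alpha_i$, $i\in B$, that sum to one and are not all equal, and set $g_i(v)=\alpha_iv(N)$.
\end{counterexample}
Conditions (R1) and (R3) are evident. All diverse coalitions contain $B$, so a member of $B$ is null in $v\in V$ only if $v={\bf 0}$. This gives (R2). Finally, $g(u_N)\ne\Phi(u_N)$.

\begin{counterexample}\label{ce2}
Let $B=\{i,j\}$ and $d_k=1$. Set $g_i=\Phi_i+\varepsilon$ and $g_j=\Phi_j-\varepsilon$, where $\varepsilon(v)=\frac12\min\{|\Phi_i(v)|,|\Phi_j(v)|\}$.
\end{counterexample}
Here (R1) and (R2) are evident, and $g(u_N)\ne\Phi(u_N)$. Adding a game in which $i,j$ are symmetric changes $\Phi_i$ and $\Phi_j$ by a common amount $c$, and changes $\varepsilon$ by at most $|c|/2$. Both payoff changes thus have the sign of $c$. This is the counterpart of the two-player exception in \cite{cy}.

\subsection{A characterization by sign fairness}

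We need two kinds of auxiliary games. If $d_k<b$, the game $y_h=u_{N\setminus h}$ is diverse for every $h\in B$. Next, for $v\in V$ and distinct $j,h\in B$, let
\begin{equation}\label{eq1}
v^{jh}=\sum_{T\in D:\ j\in T,\ h\notin T}\big(\Delta_T(v)-\Delta_{(T\setminus j)\cup h}(v)\big)u_T\in V.
\end{equation}
Player $h$ is null in $v^{jh}$. Exchanging $j$ and $h$ preserves $D$, so a comparison of dividends shows that $j,h$ are symmetric in $v-v^{jh}$. A similar exchange occurs in the proof of Theorem 3 of \cite{he}.

\begin{lemma}\label{lem2}
Let $B$ be regular and let $\varphi(t)=\mu t$ with $\mu\ge0$. Then $\mu\Phi$ is the only $\varphi$-rule for $B$.
\end{lemma}

\begin{proof}
Clearly $\mu\Phi$ is a $\varphi$-rule. Let $g$ be any $\varphi$-rule. If $b=1$, then (R1) determines $g$, so let $b\ge3$ and $d_k<b$. By (R2), $g({\bf 0})=0$. Suppose first that $\mu>0$. After dividing $g$ by $\mu$, we may assume that $\mu=1$.

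{\bf Step 1.} {\em For all $t\in\R$ and distinct $j,h\in B$, we have $g_j(ty_h)=t/(b-1)$.}

Fix $t$ and write $x^h_j=g_j(ty_h)$, so that $x^h_h=0$. For distinct $h,l\in B$, consider
\[
z=ty_h+ty_l+su_N,\qquad\text{where}\quad s=\sum_{j\in B\setminus\{h,l\}}x^h_j-2t.
\]
Players $h,l$ are symmetric in $z$. Each $j\in B\setminus\{h,l\}$ is symmetric to $h$ in $z-ty_h$, and to $l$ in $z-ty_l$. Comparing $z$ with ${\bf 0}$, $ty_h$ and $ty_l$ by (R3), we obtain
\begin{equation}\label{eq2}
\sgn\big(g_j(z)-x^h_j\big)=\sgn g_h(z)=\sgn g_l(z)=\sgn\big(g_j(z)-x^l_j\big).
\end{equation}
By (R1) and the choice of $s$,
\[
g_h(z)+g_l(z)+\sum_{j\in B\setminus\{h,l\}}\big(g_j(z)-x^h_j\big)=0.
\]
The terms of this sum have a common sign, so they all vanish, and \eqref{eq2} yields $x^h_j=x^l_j$. Thus $x_j:=x^h_j$ does not depend on $h\ne j$. By (R1), $\sum_{j\in B}x_j-x_h=t$ for every $h\in B$. Hence all $x_h$ coincide, and they equal $t/(b-1)$.

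{\bf Step 2.} {\em If $i,j\in B$ are symmetric in $v\in V$, then $g_i(v)=g_j(v)$.}

Choose $h\in B\setminus\{i,j\}$ and $t=(b-1)g_i(v)$. By Step 1, $g_i(ty_h)=g_j(ty_h)=g_i(v)$. As $i,j$ are symmetric in $v-ty_h$, (R3) gives $g_j(v)=g_j(ty_h)=g_i(v)$.

{\bf Step 3.} {\em If some $h\in B$ is null in $v\in V$, then $g(v)=\Phi(v)$.}

Following \cite{young}, we use induction on the size of $\mathcal I(v)=\{T\in D:\Delta_T(v)\ne0\}$.

{\em Induction basis}: If $\mathcal I(v)=\emptyset$, then $v={\bf 0}$ and both sides vanish.

{\em Induction hypothesis} ({\bf IH}): The claim holds for games with fewer than $|\mathcal I(v)|$ nonzero dividends.

{\em Induction step}: Let $C$ consist of the members of $B$ who belong to every $T\in\mathcal I(v)$. We have $h\notin C$ and $g_h(v)=0=\Phi_h(v)$. For $i\in B\setminus(C\cup h)$, take $T\in\mathcal I(v)$ with $i\notin T$, and put $w=v-\Delta_T(v)u_T$. Player $h$ is null in both $v$ and $w$, and $i,h$ are symmetric in $v-w$. Therefore
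\[
g_i(v)\stackrel{\rm (R2),(R3)}{=}g_i(w)\stackrel{\bf IH}{=}\Phi_i(w)=\Phi_i(v).
\]
The members of $C$ are pairwise symmetric in $v$. By Step 2, $g_i(v)-\Phi_i(v)$ is constant on $C$, and by (R1) it is zero there.

{\bf Step 4.} {\em If $v\in V$ and $\Phi_h(v)=0$ for some $h\in B$, then $g(v)=\Phi(v)$.}

Let $j\in B\setminus h$ and $w=v^{jh}$. Since $j,h$ are symmetric in $v-w$, we have $\Phi_j(v)-\Phi_j(w)=\Phi_h(v)-\Phi_h(w)=0$. Step 3 gives $g(w)=\Phi(w)$. So (R3) becomes
\[
\sgn\big(g_j(v)-\Phi_j(v)\big)=\sgn\big(g_h(v)-\Phi_h(v)\big).
\]
The coordinates of $g(v)-\Phi(v)$ thus have a common sign. Their sum is zero, so they vanish.

{\bf Step 5.} {\em For every $v\in V$, $g(v)=\Phi(v)$.}

Take distinct $i,j\in B$ and $h\in B\setminus\{i,j\}$, and let $w=v-b\,\Phi_h(v)u_N+ty_h$. For every $t$ we have $\Phi_h(w)=0$, and hence $g(w)=\Phi(w)$ by Step 4. Since $\Phi_i(y_h)\ne0$, we can choose $t$ so that $g_i(w)=g_i(v)$. Players $i,j$ are symmetric in $v-w$, so (R3) gives $g_j(w)=g_j(v)$. It follows that
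\[
g_i(v)-\Phi_i(v)=\Phi_i(w-v)=\Phi_j(w-v)=g_j(v)-\Phi_j(v).
\]
By (R1), this common difference is zero.

It remains to treat $\mu=0$. The induction of Step 3 now shows that $g(v)=0$ whenever $B$ contains a null player. Indeed, the players outside $C$ receive zero as before. The payoffs in $C$ sum to zero, and they have a common sign by (R3) applied to $v$ and ${\bf 0}$. For arbitrary $v\in V$, comparison with $v^{jh}$ then gives $\sgn g_j(v)=\sgn g_h(v)$ for all distinct $j,h\in B$. By (R1), $g(v)=0$.
\end{proof}

\begin{theorem}\label{thm3}
If a value $f$ on $GD(N,\B,d)$ satisfies {\bf E}, {\bf SFwC}, {\bf FD} and {\bf NR}, then $f_i=DOw_i$ for every member $i$ of a regular community. These four axioms characterize the Diversity Owen value on $GD(N,\B,d)$ if and only if all communities are regular. The same is true with {\bf INDC} and {\bf ND} in place of {\bf NR}.
\end{theorem}

\begin{proof}
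{\em Existence}: By Lemma \ref{lem1}(ii) with $g^k=\Phi/m$, $DOw$ satisfies all the axioms named.

{\em Uniqueness}: Let $B_k$ be regular and let $v$ be any game. Put $r=v-v^d$. By Lemmas \ref{lem1}(i) and \ref{lem2}, $f_i(r+x)=\Phi_i(x)/m$ for all $x\in V$ and $i\in B_k$. Taking $x=v^d$ gives $f_i(v)=DOw_i(v)$.

{\em Necessity of regularity}: If some community is irregular, Counterexample \ref{ce1} or \ref{ce2} induces a second value that satisfies all the axioms.
\end{proof}

In particular, exact fairness is needed only in the irregular communities. The next statement contains Theorem \ref{thm1}.

\begin{corollary}\label{cor1}
A value on $GD$ satisfies {\bf E}, {\bf FD}, {\bf NR}, {\bf SFwC} in regular communities and {\bf FwC} in irregular communities if and only if it is $DOw$.
\end{corollary}

\begin{proof}
The value $DOw$ satisfies these axioms. For uniqueness, by Theorem \ref{thm3} it suffices to consider an irregular community $B$ and the unit rule $g(x)=(mf_i(r+x))_{i\in B}$, where $r^d={\bf 0}$. If $d_k=b$, all members of $B$ are symmetric in each $x\in V$, so {\bf FwC} gives $g_i(x)=x(N)/b=\Phi_i(x)$. If $B=\{j,h\}$, then $g(x^{jh})=\Phi(x^{jh})$ by (R1) and (R2). Hence {\bf FwC} gives $g_j(x)-g_h(x)=\Phi_j(x)-\Phi_h(x)$, and (R1) yields $g(x)=\Phi(x)$.
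\end{proof}

\subsection{The limits of further weakening}

Let $a_i,a_j$ denote the two payoff changes in {\bf SFwC}. That axiom is the conjunction of the following two, which have the same hypothesis as {\bf SFwC}.

{\bf No Conflict within Component (NCwC).} $a_ia_j\ge0$.

{\bf Joint Invariance within Component (JIwC).} $a_i=0$ if and only if $a_j=0$.

Up to exchanging the two players or the two games compared, {\bf SFwC} forbids just two pairs of signs, namely $(1,-1)$ and $(1,0)$. So every relaxation that admits a further pair of signs is implied by {\bf NCwC} or by {\bf JIwC}. In the next two counterexamples, $b\ge3$ and $d_k<b$.

\begin{counterexample}\label{ce3}
For $v\in V$ with $v(N)\ge0$, let $g_i(v)=\max\{\Phi_i(v)-c(v),0\}$, where $c(v)$ is the least nonnegative number for which these payoffs sum over $B$ to $v(N)$. For $v(N)<0$, let $g(v)=-g(-v)$.
\end{counterexample}

The formula is borrowed from the constrained equal losses rule for claims problems. The number $c(v)$ exists because the sum is continuous in $c$, is at least $v(N)$ at $c=0$, and vanishes for large $c$. Conditions (R1), with $\varphi(t)=t$, and (R2) hold. Let $i,j$ be symmetric in $v-w$. If $v(N),w(N)\ge0$, then $\Phi_i-c$ and $\Phi_j-c$ change by the same amount, so $g_i$ and $g_j$ do not move in opposite directions. The case $v(N),w(N)<0$ follows by a change of sign. If $v(N)\ge0>w(N)$, then $g(v)\ge0\ge g(w)$ in every coordinate. The induced value therefore satisfies {\bf NCwC}. However, for distinct $h,l\in B$ we have $g(y_h-y_l)=0$ and $\Phi_l(y_h-y_l)=1/(b-1)$.

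\begin{counterexample}\label{ce4}
For $i\in B$, put $\beta_i(v)=\Delta_{N\setminus i}(v)$. Let $X$ be the set of $v\in V$ in which no member of $B$ is null and the $\beta_i(v)$ are not all equal. For $v\in X$, let $A(v)$ be the set of $i\in B$ that maximize $\beta_i(v)$, and put $\xi_i(v)=1/|A(v)|$ on $A(v)$ and $\xi_i(v)=-1/|B\setminus A(v)|$ on $B\setminus A(v)$. Define
\[
g(v)=\Phi(v)+\varepsilon_v\xi(v)\quad(v\in X),\qquad g(v)=\Phi(v)\quad(v\notin X),
\]
where the numbers $\varepsilon_v\ne0$ are chosen so that, for all $i,h\in B$ and distinct $v,w\in X$,
\begin{equation}\label{eq3}
g_i(v)\ne g_i(w)\qquad\text{and}\qquad g_i(v)\ne\Phi_i(v)-\Phi_h(v).
\end{equation}
\end{counterexample}

To make this choice, use the axiom of choice to well-order $X$ so that each element has fewer than $|\R|$ predecessors, and proceed by transfinite recursion. No coordinate of $\xi(v)$ is zero, so at each stage fewer than $|\R|$ values of $\varepsilon_v$ are excluded. The map $g$ satisfies (R1), with $\varphi(t)=t$, and (R2). It differs from $\Phi$ because $y_h+u_N\in X$.

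To check {\bf JIwC}, let $i,j$ be symmetric in $v-w\ne{\bf 0}$ and suppose that $g_i(v)=g_i(w)$. Each of $\beta_i-\beta_j$ and $\Phi_i-\Phi_j$ takes the same value at $v$ and at $w$. If $\beta_i(v)=\beta_j(v)$, or if $v,w\notin X$, then $g_i-g_j=\Phi_i-\Phi_j$ at both games, and so $g_j(v)=g_j(w)$. Otherwise $\beta_i\ne\beta_j$ at both games and, say, $v\in X$. By \eqref{eq3}, $w\notin X$, so some $h\in B$ is null in $w$. If $h\notin\{i,j\}$, we would have $\beta_i(w)=\beta_j(w)=0$. Thus $h\in\{i,j\}$, and
\[
g_i(v)=g_i(w)=\Phi_i(w)-\Phi_h(w)=\Phi_i(v)-\Phi_h(v).
\]
This contradicts \eqref{eq3}, so the last case does not occur.

Call a value on $GD(N,\B,d)$ {\em continuous} if it is a continuous function of the worths $v(S)$. Part (ii) below shows that, for such values and regular communities, even the directions of the payoff changes are not needed.

\begin{theorem}\label{thm4}
\textup{(i)} Suppose that some community has at least two members. Then neither {\bf NCwC} nor {\bf JIwC}, combined with {\bf E}, {\bf FD}, {\bf INDC} and {\bf ND}, characterizes $DOw$ on $GD(N,\B,d)$.

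\textup{(ii)} Suppose that all communities are regular. Then $DOw$ is the only continuous value on $GD(N,\B,d)$ that satisfies {\bf E}, {\bf JIwC}, {\bf FD} and {\bf NR}.
\end{theorem}

\begin{proof}
(i) If that community is irregular, apply Theorem \ref{thm3}. If it is regular, take the values induced by Counterexamples \ref{ce3} and \ref{ce4}. They satisfy {\bf E}, {\bf FD}, {\bf INDC} and {\bf ND} by (R1) and (R2).

(ii) {\em Existence} is clear, since $DOw$ is linear.

{\em Uniqueness}: Fix a community $B$ and a game $r$ with $r^d={\bf 0}$, and let $g(x)=(mf_i(r+x))_{i\in B}$ for $x\in V$. This continuous map satisfies (R1), with $\varphi(t)=t$, and (R2). By Lemma \ref{lem2}, it is enough to prove (R3). We may assume that $b\ge3$.

If $g_i(v+su_N)=g_i(v+s'u_N)$ for one $i\in B$, then {\bf JIwC} gives the same equality for all $i\in B$, and (R1) gives $s=s'$. So $s\mapsto g_i(v+su_N)$ is continuous and injective, hence strictly monotone. Its direction $\sigma_i=\sgn(g_i(v+u_N)-g_i(v))\in\{-1,1\}$ does not depend on $v$, because $V$ is connected.

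Fix distinct $i,j\in B$ and $w\in V$. Let $L$ be the affine space of all $v\in V$ such that $i,j$ are symmetric in $v-w$. By {\bf JIwC}, $g_j=\theta\circ g_i$ on $L$ for some function $\theta$ on the interval $g_i(L)$. For $v\in L$, the line $v+\R u_N$ lies in $L$, and $g_i$ maps it onto an open interval around $g_i(v)$ on which $\sigma_i\sigma_j\theta$ is strictly increasing. Being locally strictly increasing, $\sigma_i\sigma_j\theta$ is strictly increasing on all of $g_i(L)$. Hence
\begin{equation}\label{eq4}
\sgn\big(g_j(v)-g_j(w)\big)=\sigma_i\sigma_j\sgn\big(g_i(v)-g_i(w)\big)\qquad(v\in L).
\end{equation}

It remains to show that $\sigma_i=\sigma_j$. For each $h\in B$, the numbers $g_h(u_N)$ and $g_h(-u_N)$ have opposite signs. By continuity, we can fix $t>0$ so small that, for all distinct $h,l\in B$, some game $z=ty_h+ty_l+su_N$ with $|s|<1$ has $g_h(z)=0$. Applying {\bf JIwC} to the three comparisons behind \eqref{eq2} gives $g_l(z)=0$ and $g_p(ty_h)=g_p(z)=g_p(ty_l)$ for all $p\in B\setminus\{h,l\}$. As at the end of Step 1 of Lemma \ref{lem2}, it follows that $g_p(ty_h)=t/(b-1)$ for all $p\ne h$. Now \eqref{eq4} with $v=ty_h$, $w={\bf 0}$ and $h\notin\{i,j\}$ yields $\sigma_i\sigma_j=1$.
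\end{proof}

For $m=d_1=1$ and $|N|\ge3$, Theorem \ref{thm4} concerns the Shapley value. It shows that no further pair of signs can be admitted in the characterization of \cite{cy}, and that for continuous values the invariance half of their axiom suffices.

\subsection{A modification of fairness through diversity}

We now also replace {\bf FD} by {\bf FD$^-$}, so that no axiom compares the sizes of two payoff changes. The functions $\varphi_k$ of Lemma \ref{lem1} may then be nonlinear. Sign fairness within a community excludes this as soon as the community exceeds its quota by two. The proof uses higher-order differences, in the manner of \cite{frechet}.

\begin{lemma}\label{lem3}
Suppose that $b\ge d_k+2$, that $\varphi$ is Lipschitz, and that $B$ has a $\varphi$-rule. Then $\varphi$ is linear.
\end{lemma}

\begin{proof}
Let $g$ be a $\varphi$-rule and fix $h\in B$. For $a\in\R^{B\setminus h}$, the game $v_a=\sum_{i\in B\setminus h}a_iu_{N\setminus\{h,i\}}$ is diverse, and $h$ is null in it. Players $i,h$ are symmetric in $u_{N\setminus\{h,i\}}$. So by (R2) and (R3), $g_i(v_a)$ does not depend on $a_i$. By (R1),
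\[
\varphi\Big(\sum_{i\in B\setminus h}a_i\Big)=\sum_{i\in B\setminus h}g_i(v_a).
\]
Taking one difference in each variable annihilates the right-hand side. With the notation $\delta_c\varphi(t)=\varphi(t+c)-\varphi(t)$, we obtain for $n=b-1\ge2$ that
\begin{equation}\label{eq5}
\delta_{c_1}\cdots\delta_{c_n}\varphi\equiv0\qquad\text{for all }c_1,\dots,c_n\in\R.
\end{equation}
Suppose that \eqref{eq5} holds for some $n\ge3$. The function $\chi=\delta_{c_2}\cdots\delta_{c_{n-1}}\varphi$ is bounded, since $\varphi$ is Lipschitz and at least one difference is taken. By \eqref{eq5}, $\delta_{c_1}\chi$ is a constant $\kappa$. Then $\chi(pc_1)-\chi(0)=p\kappa$ for all positive integers $p$, which forces $\kappa=0$. So \eqref{eq5} holds for $n-1$, and by descent it holds for $n=2$. As $\varphi(0)=0$ by (R1) and (R2), $\varphi$ is additive. Being continuous, it is linear.
\end{proof}

\begin{theorem}\label{thm5}
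The values on $GD(N,\B,d)$ that satisfy {\bf E}, {\bf SFwC}, {\bf FD$^-$} and {\bf NR} are exactly the weighted Diversity Owen values if and only if all communities are regular and at most one of them has $|B_k|\le d_k+1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem1}(ii), every $DOw^\lambda$ satisfies the four axioms.

{\em Sufficiency}: Let $f$ satisfy the axioms. By Lemmas \ref{lem1}(i) and \ref{lem3}, all the functions $\varphi_k$ except possibly one are linear. They sum to the identity, so all are linear. Thus $\varphi_k(t)=\lambda_kt$ for a weight vector $\lambda$. Applying Lemma \ref{lem2} as in the proof of Theorem \ref{thm3} gives $f=DOw^\lambda$.

{\em Necessity}: We distinguish two cases.

{\bf Case 1.} Some community is irregular. Theorem \ref{thm3} provides a value $f\ne DOw$ that satisfies the four axioms and {\bf FD}. The only weighted value satisfying {\bf FD} is $DOw$, so $f$ is not a weighted value.

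{\bf Case 2.} All communities are regular, and two of them, $B_p$ and $B_q$, exceed their quotas by at most one. Let
\[
\varphi_p(t)=\frac{2t+\sin t}{2m},\qquad\varphi_q(t)=\frac{2t-\sin t}{2m},\qquad\varphi_k(t)=\frac tm\quad(k\ne p,q).
\]
These are increasing homeomorphisms of $\R$. For $k\ne p,q$, use the rule $\Phi/m$. Let $k\in\{p,q\}$ and $B=B_k$. If $b=1$, then $g(v)=\varphi_k(v(N))$ is a $\varphi_k$-rule, since the member of $B$ is null in $v\in V$ only for $v={\bf 0}$. Otherwise $d_k=b-1$, and we put
\[
g_i(v)=\frac1{b-1}\,\varphi_k\big((b-1)\Phi_i(v)+c(v)\big),
\]
where $c(v)$ is the unique number for which (R1) holds. If $i,j$ are symmetric in $v-w$, their arguments of $\varphi_k$ change by the same amount, which gives (R3). If $h\in B$ is null in $v\in V$, then $T\cap B=B\setminus h$ whenever $\Delta_T(v)\ne0$. In that case $\Phi_i(v)=v(N)/(b-1)$ for $i\in B\setminus h$, so $c(v)=0$ and $g_h(v)=0$. This is (R2). Lemma \ref{lem1}(ii) now gives a value that satisfies the four axioms and has a nonlinear total $F_p$.
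\end{proof}

\section{On Theorem \ref{thm2}}\label{sec3}

Under {\bf NPOPD}, the restrictions on the communities disappear, and {\bf FD$^-$} can be replaced by a condition on a single game.

{\bf Weak Equality through Diversity (ED$^-$).} $F_p(v)F_q(v)\ge0$ for all $p,q\in M$.

If $f({\bf 0})=0$, this is the special case $w={\bf 0}$ of {\bf FD$^-$}.

We use the device of adding null players from \cite{he}. A structure $(N',\B',d)$ {\em extends} $(N,\B,d)$ if $B_k\subseteq B'_k$ for all $k\in M$. A diverse game $v$ on $N$ then extends to the diverse game $v'(S)=v(S\cap N)$. The two games have the same nonzero dividends, so the new players are null and $\Phi_i(v')=\Phi_i(v)$ for $i\in N$. Removing the new players one at a time, {\bf NPOPD} gives
\begin{equation}\label{eq6}
f_i(N',v',\B',d)=f_i(N,v,\B,d)\qquad(i\in N).
\end{equation}
The next lemma is Lemma 1 of \cite{he}. We include its short proof.

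\begin{lemma}\label{lem4}
A value on $GD$ that satisfies {\bf E} and {\bf NPOPD} also satisfies {\bf ND}.
\end{lemma}

\begin{proof}
Let $i\in B_k$ be null in a diverse game $v$, and add one player to $B_k$. By {\bf NPOPD}, removing $i$ from $v'$ changes no other payoff. It does not change the worth of the grand coalition either. So {\bf E} gives $f_i(v')=0$, and \eqref{eq6} gives $f_i(v)=0$.
\end{proof}

\begin{theorem}\label{thm6}
A value $f$ on $GD$ satisfies {\bf E}, {\bf SFwC}, {\bf ED$^-$}, {\bf INDC} and {\bf NPOPD} if and only if, for each quota vector $d$, there is a weight vector $\lambda(d)$ such that
\[
f(N,v,\B,d)=DOw^{\lambda(d)}(N,v,\B,d)\qquad\text{for all }(N,v,\B,d)\in GD.
\]
\end{theorem}

Here the numbering of the communities is part of the structure. If games that differ only in this numbering are identified, one adds that permuting $d$ permutes $\lambda(d)$ in the same way.

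\begin{proof}
{\em Existence}: Such a value satisfies {\bf E}, {\bf SFwC} and {\bf INDC} by Lemma \ref{lem1}(ii), and {\bf ED$^-$} because $F_k(v)=\lambda_k(d)v(N)$. Removing a null player as in {\bf NPOPD} changes neither $d$ nor the nonzero dividends, so {\bf NPOPD} holds too.

{\em Uniqueness}: Let $f$ satisfy the five axioms. By Lemma \ref{lem4}, it satisfies {\bf ND}. In particular, extending a diverse game does not change the totals $F_k$.

{\bf Step 1.} {\em If $v,w$ are diverse and each player is null in at least one of them, then $f(v+w)=f(v)+f(w)$.}

Let $i\in B_k$ be null in $w$, say. By \eqref{eq6}, we may assume that $B_k$ contains a player $h\ne i$ who is null in both games. Then $i,h$ are symmetric in $w$, and $f_h(v+w)=f_h(v)=0$. Hence
\[
f_i(v+w)\stackrel{\bf SFwC}{=}f_i(v)\stackrel{\bf ND}{=}f_i(v)+f_i(w).
\]

{\bf Step 2.} {\em Each structure has a weight vector $\lambda$ such that $F_k(v)=\lambda_kv(N)$ for all diverse $v$.}

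Extend the structure by two disjoint sets $P,Q$ of new players, each of which adds $d_k$ members to the $k$th community for every $k$. In this extension, $N$, $P$ and $Q$ are disjoint diverse coalitions with union $N'$. Define $\varphi_k(t)=-F_k(-tu_Q)$.

Let $x$ be a diverse game on $N'$ in which all members of $Q$ are null. The grand coalition has worth zero in $x-x(N')u_Q$, so by {\bf E} and {\bf ED$^-$} every community receives zero in that game. By Step 1,
\begin{equation}\label{eq7}
F_k(x)=\varphi_k(x(N')).
\end{equation}
Applying \eqref{eq7} to $su_N$, $tu_P$ and their sum, and using Step 1 again, we get $\varphi_k(s+t)=\varphi_k(s)+\varphi_k(t)$. By {\bf E} and {\bf ED$^-$}, $\varphi_k(t)\ge0$ for $t\ge0$. An additive nondecreasing function is linear, so $\varphi_k(t)=\lambda_kt$ with $\lambda_k\ge0$, and $\sum_k\lambda_k=1$ by {\bf E}. Now take $x=v'$ in \eqref{eq7}.

{\bf Step 3.} {\em The vector $\lambda$ depends only on $d$.}

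Extending the game $u_N$ shows that $\lambda$ is the same for a structure and for any of its extensions. Two structures with the same $d$ and disjoint player sets have a common extension, and so have the same $\lambda$. Any two structures with the same $d$ can be compared with a third one whose player set is disjoint from both.

{\bf Step 4.} {\em $f=DOw^{\lambda(d)}$.}

By {\bf INDC}, it suffices to consider a diverse game $v$. Add two players to every community, so that all communities become regular. By Steps 2 and 3, {\bf ND} and {\bf SFwC}, the payoffs of the $k$th community in the diverse games of this extension form a $\varphi$-rule with $\varphi(t)=\lambda_k(d)t$. Lemma \ref{lem2} and \eqref{eq6} give $f_i(v)=f_i(v')=\lambda_k(d)\Phi_i(v)$ for $i\in B_k$.
\end{proof}

We conclude with the resulting improvement of Theorem \ref{thm2}. When all quotas equal one, joint invariance is enough, and no continuity is required.

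\begin{corollary}\label{cor2}
\textup{(i)} A value on $GD$ satisfies {\bf E}, {\bf SFwC}, {\bf FD}, {\bf INDC} and {\bf NPOPD} if and only if it is $DOw$.

\textup{(ii)} On the subclass of $GD$ where $d=(1,\dots,1)$, the same holds with {\bf JIwC} in place of {\bf SFwC}.
\end{corollary}

\begin{proof}
In both parts $DOw$ satisfies the axioms. Conversely, extensions keep $d$ fixed, so \eqref{eq6} and Lemma \ref{lem4} apply in both parts. Thus $f({\bf 0})=0$, and {\bf FD} and {\bf E} give $F_k(v)=v(N)/m$.

(i) Axiom {\bf ED$^-$} holds, and the weights in Theorem \ref{thm6} all equal $1/m$.

(ii) By {\bf INDC} and \eqref{eq6}, it suffices to consider a community $B$ with $b\ge3$ and a diverse game in which some member of $B$ is null. Put $g=(mf_i)_{i\in B}$ and $e_i=u_{(N\setminus B)\cup i}\in V$ for $i\in B$. By (R1) and (R2), $g_i(te_i)=t$. For distinct $i,j,h\in B$, player $h$ is null in $te_i$ and in $te_i+te_j$, and $i,h$ are symmetric in $e_j$. So {\bf JIwC} gives $g_i(te_i+te_j)=t$, and likewise $g_j(te_i+te_j)=t$. If $i,j$ are symmetric in $v\in V$, comparing $v$ with $te_i+te_j$ for $t=g_i(v)$ yields $g_j(v)=g_i(v)$. This is the conclusion of Step 2 of Lemma \ref{lem2}. Step 3 of that lemma uses only this conclusion, (R1), (R2) and the invariance half of (R3). Hence $g=\Phi$ on the games under consideration.
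\end{proof}

\end{document}
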